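# Rounding the Censoring Indicator: Exact Convergence Rates in Generative Survival Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generative survival estimator of Zhou et al. (2022) trains a conditional Wasserstein GAN in which the censoring indicator is relaxed to $[0,1]$. It then rounds the generated indicator and applies the Kaplan–Meier formula. We determine the statistical effect of this relaxation for Lipschitz generators and uniform noise. Let $J$ bound the Lipschitz constant of the relaxed indicator, and let $D\ge3$ be the dimension of covariates and noise together. The worst-case integrated error of the conditional survival function has order $J^{-1/2}+\exp\{-\Theta(n/J^D)\}$. Hence the estimator is uniformly consistent exactly when $1\ll J\ll n^{1/D}$, and its best rate is $(\log n/n)^{1/(2D)}$. The reason is that the relaxation penalizes the perimeter of the set of inputs labelled as events. This penalty makes consistency possible, but it can also create covariate effects. With scalar noise, a rare event that is independent of the covariates can be assigned entirely to a small fraction of the covariate values.

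## 1. Introduction

A right-censored observation consists of a time $Y$ and a binary indicator $\Delta$. Zhou et al. (2022) proposed learning a generator of $(Y,\Delta)$ given covariates $X$ and computing a Kaplan–Meier curve from its output. They call the result the generative conditional survival function estimator (GCSE). During training the generated indicator takes values in $[0,1]$, and afterwards it is rounded at $1/2$. Similar relaxations are used for other discrete data (Gulrajani et al., 2017). In this paper we ask what relaxing and rounding do to the survival estimate, and how steep the relaxed indicator should be allowed to be.

Rates for the *joint* law learned by a conditional Wasserstein GAN were obtained by Haas and Richter (2020) and Liu et al. (2021). Passing to conditional laws requires regularity in $x$. Zhou et al. assume a fixed bound on the generator's Lipschitz constant, and state a logarithmic rate for the generator and consistency of the survival estimate. Altekrüger et al. (2023) give pointwise guarantees for Lipschitz generators. Blanchet et al. (2024) bound the adapted Wasserstein distance between laws with Lipschitz kernels by the square root of their joint distance.

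Other work shows, often by isoperimetry in the latent space, that a Lipschitz generator must put mass between separated modes (Tanielian et al., 2020; Salmona et al., 2022; Issenhuth et al., 2023). Stéphanovitch et al. (2022) study the optimal such generators. These results concern unconditional, unrounded output, but they expose a difficulty for GCSE. A $J$-Lipschitz relaxed indicator has joint error of order at least $1/J$, so the convergence of the unrounded generator stated by Zhou et al. cannot hold in general with $J$ fixed. If $J$ grows, the square-root comparison gives only $(J\cdot J^{-1})^{1/2}=1$. It therefore does not show that any choice of $J$ is consistent.

We prove matching upper and lower bounds for all $J\ge1$. The key observation is that the unavoidable error carries information. The relaxed indicator needs a layer of width $1/J$ to pass from 0 to 1, and the Wasserstein loss charges for each training input in that layer. A loss of order $1/J$ therefore bounds the area of the interface between the two labels, uniformly in $J$. This bound replaces Lipschitz continuity in $x$ until the layer is thin enough to fit between the training inputs. The minimizer also gains by shrinking the interface, which causes a bias of order $J^{-1/2}$.

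Competition between perimeter and a weak distance is familiar in models of pattern formation (Choksi and Peletier, 2010; Cinti and Otto, 2016). We borrow that viewpoint, together with a change of variables from the theory of phase transitions (Modica, 1987).

Section 2 defines the estimator and Section 3 states the main results. Section 4 gives a change of discriminator that improves the rate. Section 5 discusses limitations, and Section 6 contains the proofs.

## 2. The rounded generative estimator

Let $T$ and $C$ be the survival and censoring times, $Y=\min(T,C)\in[0,1]$, $\Delta=1\{T\le C\}$ and $X\in[0,1]^d$. Write $P$ for the law of $(X,Y,\Delta)$, $P_x$ for the law of $(Y,\Delta)$ given $X=x$, and $P_n$ for the empirical law of $n$ independent observations. The target is $S(t\mid x)=\Pr(T>t\mid X=x)$. Distances are Euclidean, and $W_1$ is the 1-Wasserstein distance.

### 2.1 Estimation of the conditional generator

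The noise $\eta$ is uniform on $[0,1]^s$, and $\xi$ denotes its first coordinate. Put $D=d+s$ and assume $D\ge3$. The generator's input $\omega=(x,\eta)$ lies in $\Omega=[0,1]^D$ and has law $\mu=P_X\otimes P_\eta$. As in the objective of Zhou et al., each observation receives one independent noise vector. This gives training inputs $\omega_i=(X_i,\eta_i)$ with empirical law $\mu_n$.

Fix $K\ge1$. Let $\mathcal G_J$ consist of the maps $G=(G_1,G_2):\Omega\to[0,1]^2$ such that $G_1$ is $K$-Lipschitz and $G_2$ is $J$-Lipschitz. Maximizing the adversarial objective over all 1-Lipschitz discriminators gives the loss
$$
\mathcal L_n(G)=W_1\Big(\frac1n\sum_{i=1}^n\delta_{(X_i,G(\omega_i))},\,P_n\Big).
$$
Its set $\mathcal M_n$ of minimizers over $\mathcal G_J$ is nonempty by the Arzelà–Ascoli theorem.

The rounded label is $a=1\{G_2\ge1/2\}$. Let $Q_x$ be the law of $(G_1(x,\eta),a(x,\eta))$, and let $Q=P_X\otimes Q_x$.

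### 2.2 The conditional Kaplan–Meier estimator

Suppressing $x$, put $\hat H_j(t)=Q_x(Y\le t,\Delta=j)$, $\hat H=\hat H_0+\hat H_1$ and $\hat R(t)=1-\hat H(t-)$. The product-limit estimator $\hat S(\cdot\mid x)$ solves
$$
1-\hat S(t)=\int_{[0,t]}\frac{\hat S(u-)}{\hat R(u)}\,d\hat H_1(u). \tag{2.1}
$$
We ignore Monte Carlo error, since arbitrarily many draws from $Q_x$ are available. The standard inequality $\hat S\ge1-\hat H$ and (2.1) give
$$
1-\hat H\le\hat S\le1-\hat H_1. \tag{2.2}
$$
For a fixed $\tau\in(1/2,1)$, define
$$
\operatorname{err}(G)=\int\!\!\int_0^\tau|\hat S(t\mid x)-S(t\mid x)|\,dt\,dP_X(x).
$$

## 3. Consistency and convergence rates

Fix $b\in(0,1/2]$, $L>0$, $B\ge1$ and $\nu\in(0,1-\tau]$. Let $\mathcal P$ be the class of models satisfying the following assumptions.

**Assumption 1.** $T$ and $C$ are independent given $X$.

**Assumption 2.** $X$ has a density with values in $[b,1/b]$.

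**Assumption 3.** There are a $K$-Lipschitz $g:\Omega\to[0,1]$ and an $L$-Lipschitz $p:[0,1]^d\to[0,1]$ such that $\Gamma(x,\eta)=(g(x,\eta),1\{\xi\le p(x)\})$ has law $P_x$ for every $x$.

**Assumption 4.** For every $x$, $P_x(Y>\tau)\ge\nu$, and $P_x(Y\in I)\le B|I|$ for all intervals $I\subset[0,1)$.

Assumption 4 allows administrative censoring at time 1. Assumption 3 holds, for suitable $K$ and $L$, if both subdensities are bounded away from zero on $[0,1)$ and both subdistribution functions are uniformly Lipschitz in $x$. In that case, take $g$ to be the absolute value of the conditional quantile function of $(1-2\Delta)Y$.

The worst-case risk is
$$
\mathcal R_n(J)=\sup_{P\in\mathcal P}\ \mathbb E\sup_{G\in\mathcal M_n}\operatorname{err}(G),
$$
with outer expectation if needed. Constants, including those implicit in $\lesssim$ and $O(\cdot)$, depend only on the dimensions and the fixed parameters above.

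**Theorem 3.1.** *There is $c>0$ such that, for all $n\ge1$ and $J\ge1$,*
$$
\mathcal R_n(J)\lesssim J^{-1/2}+\exp(-cn/J^D).
$$
*The same bound holds with $\int W_1(Q_x,P_x)\,dP_X$ in place of $\operatorname{err}(G)$. Both bounds also hold for the expected error of any data-dependent $G\in\mathcal G_J$ with $\mathbb E\mathcal L_n(G)\lesssim1/J$.*

The last statement covers any neural network that obeys the Lipschitz bounds and is trained to that accuracy. The next theorem shows that both terms are needed.

**Theorem 3.2.** *There are $b_0,c_1>0$, depending only on $d,s,K,L$, such that the following hold for all sufficiently large $n$.*

*(a) If $1\le J\le c_1(n/\log n)^{1/D}$, there is a model in $\mathcal P$, depending on $J$ but not on $n$, under which, with probability at least $1/2$, every $G\in\mathcal M_n$ has $\operatorname{err}(G)\gtrsim J^{-1/2}$.*

*(b) If $b\le b_0$, then for all $J\ge1$,*
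$$
\mathcal R_n(J)\gtrsim J^{-1/2}+\exp(-n/J^D).
$$

By part (a), rounding does not restore consistency when $J$ is fixed. Combining the two theorems gives the full answer.

**Corollary 3.1.** *Let $b\le b_0$. Then $\mathcal R_n(J_n)\to0$ if and only if $J_n\to\infty$ and $J_n^{d+s}/n\to0$. Moreover,*
$$
\inf_{J\ge1}\mathcal R_n(J)\asymp\Big(\frac{\log n}{n}\Big)^{1/\{2(d+s)\}}.
$$

For the upper bound, take $J^D=cn/\log n$. For the lower bound, either $J^D\le4Dn/\log n$ or $\exp(-n/J^D)\ge n^{-1/(4D)}$. Each extra noise coordinate thus costs as much as an extra covariate.

The proof of Theorem 3.2(a) shows that the minimizer flattens a real covariate effect. The opposite error also occurs. For a function $p$ with values in $[0,1)$, let $P^p$ be the law under which $X$ and $Y$ are independent and uniform and $\Delta=1\{Y\le p(X)\}$. It arises when, given $X=x$, $C$ is uniform on $[p(x),1]$ and, independently, $T$ has density one on $[0,p(x)]$ and otherwise equals 2. Then
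$$
S(t\mid x)=1-\min\{t,p(x)\},\qquad 0\le t\le1,
$$
and $P^p\in\mathcal P$ if $p$ is $L$-Lipschitz. For constant $p$, the covariates are independent of $(T,C)$.

**Theorem 3.3.** *Let $s=1$, and let the data follow $P^p$ with $p\equiv p_0$. For every $\gamma\in(0,1)$ there is $\varepsilon>0$ such that, if*
$$
\varepsilon^{-1}\le J\le\varepsilon(n/\log n)^{1/D}\quad\text{and}\quad 0<p_0\le\varepsilon J^{-1/2},
$$
*then with probability $1-O(1/n)$ every $G\in\mathcal M_n$ satisfies*
$$
|Q(\Delta=1)-p_0|\le1/J\quad\text{and}\quad P_X\{x:\hat S(\cdot\mid x)\equiv1\}\ge1-\gamma .
$$

When $J^{-1}\ll p_0\ll J^{-1/2}$, the generator reproduces the overall incidence but declares almost everyone free of risk. The order of the threshold is sharp. In the same range of $J$, with $\varepsilon$ small, Theorem 3.1 gives error $o(p_0)$ once $p_0\gg J^{-1/2}$.

## 4. Implementation with a cellwise discriminator

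For a scalar response whose conditional law is Lipschitz in $W_1$, the minimax rate is $n^{-1/(d+2)}$ (Dombry et al., 2023; Park et al., 2026). Corollary 3.1 gives a polynomially slower rate for every $s$. The same relaxed generators nearly reach the faster rate if the discriminator acts separately on covariate cells, a device used by Tamano and Imaizumi (2026).

Take $s=1$ and partition $[0,1]^d$ into cubes $A$ of side $h=1/\lceil(n/\log n)^{1/(d+2)}\rceil$. Let $N_A$ count the $X_i$ in $A$. Let $G_A$ and $P_A$ be the empirical laws of the corresponding $G(\omega_i)$ and $(Y_i,\Delta_i)$. Define
$$
\mathcal L_n^{\rm cell}(G)=\sum_{A:N_A>0}\frac{N_A}{n}\,W_1(G_A,P_A).
$$

**Theorem 4.1.** *Let $J=c_2/h$ for a sufficiently small constant $c_2>0$. Uniformly over $\mathcal P$, with probability $1-O(1/n)$, every minimizer of $\mathcal L_n^{\rm cell}$ over $\mathcal G_J$ satisfies $\operatorname{err}(G)\lesssim(\log n/n)^{1/(d+2)}$.*

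## 5. Conclusion

The steepness of the relaxed censoring indicator is a smoothing parameter. It determines whether the rounded estimator is consistent, its rate, and the incidence below which it can create covariate effects.

Our lower bounds concern exact minimization over full Lipschitz classes, with uniform noise drawn once per observation. The exponential lower bound concerns the least favourable minimizer, and a training algorithm might select a better one. Theorems 3.2(a) and 3.3 hold for every minimizer. We have not treated Gaussian noise, noise redrawn during training, or $D=2$.

## 6. Proofs

Put $\varphi(u)=\min(u,1-u)$ and $Z=\{\omega:|G_2(\omega)-1/2|\le1/8\}$. The $i$th generated point is at distance at least $\varphi(G_2(\omega_i))$ from every observation. Therefore
$$
\int|a-G_2|\,d\mu_n=\int\varphi(G_2)\,d\mu_n\le\mathcal L_n(G). \tag{6.1}
$$
We may write $(Y_i,\Delta_i)=\Gamma(X_i,U_i)$ with independent uniform vectors $U_i$. Truncation to $[0,1]$ is denoted by $[\,\cdot\,]_0^1$.

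### 6.1 Preliminary lemmas

We use three published results.

**Lemma 6.1.** *(a) For a law on a fixed bounded subset of $\mathbb R^D$, $D\ge3$, the expected $W_1$ distance to its empirical law is $O(n^{-1/D})$, uniformly in the law.*

*(b) For $D\ge3$ there is $A_D\ge1$ such that, with probability $1-O(1/n)$, the uniform law on $\Omega$ and its empirical law have a coupling with displacement at most $\rho_n=A_D(\log n/n)^{1/D}$.*

*(c) Every Lipschitz $f$ on $[0,1]^s$ satisfies $\int|\nabla f|\ge2\iint|f(\eta)-f(\eta')|\,d\eta\,d\eta'$.*

For (a), see Fournier and Guillin (2015). For (b), see Shor and Yukich (1991) and García Trillos and Slepčev (2015). Part (c) follows by the coarea formula from the fact that a subset of the unit cube of volume $v$ has relative perimeter at least $4v(1-v)$ (Hadwiger, 1972; Ambrosio et al., 2016).

**Lemma 6.2.** *Under Assumptions 1 and 4, every law $Q_x$ on $[0,1]\times\{0,1\}$ satisfies*
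$$
\int_0^\tau|\hat S(t\mid x)-S(t\mid x)|\,dt\lesssim W_1(Q_x,P_x).
$$

*Proof.* Fix $x$ and put $\kappa=W_1(Q_x,P_x)$. Let $H_1,H,R$ be the counterparts of $\hat H_1,\hat H,\hat R$ under $P_x$. Couple $(Y,\Delta)\sim P_x$ and $(\hat Y,\hat\Delta)\sim Q_x$ optimally, and let $V$ be their distance. Set $u(t)=\Pr(|Y-t|\le V)$.

Since $\Delta\ne\hat\Delta$ implies $V\ge1$, each of $|\hat H_1-H_1|$, $|\hat H-H|$ and $|\hat R-R|$ is at most $u$. Also $\int_0^1u\le2\kappa$. For small $\kappa$, Markov's inequality gives $u(\tau)\le(2B+1)\sqrt\kappa$. The lemma is trivial when $\kappa$ is bounded away from zero, so we may assume $1-\hat H(\tau)\ge\nu/2$.

Let primes denote an independent copy of the coupling. Then
$$
\int_{[0,\tau]}u\,d\hat H=\Pr(\hat Y\le\tau,\ |Y'-\hat Y|\le V').
$$
On this event, either $\max(V,V')\ge1-\tau$, or $Y,Y'<1$ and $|Y-Y'|\le2\max(V,V')$. Since $Y'$ is independent of $(Y,V)$, Assumption 4 and symmetry give
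$$
\int_{[0,\tau]}u\,d\hat H\le\frac{2\kappa}{1-\tau}+8B\kappa. \tag{6.2}
$$

On $[0,\tau]$ we have $S=e^{-\Lambda}\ge\nu$, where $d\Lambda=dH_1/R\le(B/\nu)\,dt$. Define
$$
M(t)=\hat H_1(t)-\int_0^t\hat R\,d\Lambda,\qquad w(t)=\frac{\hat S(t)}{S(t)\{1-\hat H(t)\}}.
$$
Then $|M(t)|\lesssim u(t)+\kappa$, the function $w$ is bounded, and $|dw|\lesssim d\hat H+dt$. Duhamel's identity (Gill and Johansen, 1990), obtained here by differentiating $\hat S/S$, and integration by parts yield
$$
1-\frac{\hat S(t)}{S(t)}=\int_{[0,t]}w(r-)\,dM(r)=w(t)M(t)-\int_{[0,t]}M\,dw .
$$
By (6.2), $|\hat S(t)-S(t)|\lesssim u(t)+\kappa$. Integrating over $t$ completes the proof. ∎

The next lemma is the perimeter bound. Partition $\Omega$ into *fine cubes* of side $1/\lceil8\sqrt D J\rceil$. On each of them $G_2$ oscillates by at most $1/8$. Call a fine cube $A$ *typical* if $\mu_n(A)/\mu(A)\in[1/2,2]$. Let $\theta_n$ be the total $(\mu+\mu_n)$-mass of the other fine cubes.

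**Lemma 6.3.** *Let $G\in\mathcal G_J$ and $\lambda=\mathcal L_n(G)+\theta_n$. Then $\mu(Z)\le8\lambda$, and for every $v\in\mathbb R^D$,*
$$
\int_{\Omega\cap(\Omega-v)}|a(\omega+v)-a(\omega)|\,d\omega\lesssim\lambda(1+J|v|). \tag{6.3}
$$
*If $J^D\le n$, then $\mathbb E\theta_n\lesssim\exp(-c'n/J^D)$ for a constant $c'>0$.*

*Proof.* On a fine cube that meets $Z$ we have $\varphi(G_2)\ge1/4$. If the cube is typical, then $\mu(A)\le8\int_A\varphi(G_2)\,d\mu_n$. Summing and using (6.1) gives the first claim.

Divide the segment from $\omega$ to $\omega+v$ into $\lceil8J|v|\rceil$ equal steps. If the label changes during a step, that step starts in $Z$. The integral in (6.3) is thus at most $\lceil8J|v|\rceil\mu(Z)/b$.

The count $N$ in a fine cube is binomial with mean $m\gtrsim n/J^D$. Chernoff's bound gives $\Pr(N\notin[m/2,2m])\le2e^{-m/8}$. If $J^D\le n$, Cauchy–Schwarz gives
$$
\mathbb E\big[(m+N)1\{N\notin[m/2,2m]\}\big]\lesssim me^{-m/16}.
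$$
Sum over the cubes and divide by $n$. ∎

As a competitor we use the relaxation of the true generator,
$$
\Gamma_J=\Big(g,\ \Big[\frac12+\frac{J(p(x)-\xi)}{1+L}\Big]_0^1\Big)\in\mathcal G_J.
$$

**Lemma 6.4.** *Let $\omega=(x,\eta)$ and $\omega^*$ be random points of $\Omega$ with $|\omega-\omega^*|\le\rho\le1/(8J)$, where $\eta$ is uniform and independent of $x$. For $G\in\mathcal G_J$, put $m=\mathbb E\varphi(G_2(\omega^*))$. Then*
$$
\Pr(\omega\in Z)\le4m,\qquad \mathbb E|(G_1,a)(\omega)-G(\omega^*)|\le K\rho+5m,
$$
$$
\mathbb E|\Gamma(\omega)-\Gamma(\omega^*)|\lesssim\rho,\qquad \mathbb E|\Gamma(\omega)-\Gamma_J(\omega^*)|\lesssim1/J.
$$

*Proof.* If $\omega\in Z$, then $\varphi(G_2(\omega^*))\ge1/4$. Otherwise $a(\omega)=a(\omega^*)$, so $|a(\omega)-G_2(\omega^*)|=\varphi(G_2(\omega^*))$. This proves the first line. In the second line, the indicator coordinates agree unless $|p(x)-\xi|$ is at most $(1+L)\rho$ or $(1+L)(\rho+1/J)$, respectively. ∎

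For uniform $X$, let $\mathcal E_n$ be the event that the coupling in Lemma 6.1(b) exists for both samples $(X_i,\eta_i)$ and $(X_i,U_i)$. It has probability $1-O(1/n)$. If $J\rho_n\le1/8$, then on $\mathcal E_n$, Lemma 6.4 and (6.1) give, for all $G\in\mathcal G_J$,
$$
\mu(Z)\le4\mathcal L_n(G),\qquad W_1(P_n,P)\lesssim\rho_n,\qquad W_1(Q,P)\lesssim\mathcal L_n(G)+\rho_n. \tag{6.4}
$$

### 6.2 Proof of Theorem 3.1

We may assume $J^D\le n$, since otherwise the bound is trivial. The set $\Omega\times\{0,1\}$ is bi-Lipschitz equivalent to two disjoint cubes in $\mathbb R^D$. Applying Lemma 6.1(a) to $(X_i,U_i,\Delta_i)$ and to $\omega_i$ gives
$$
\mathbb EW_1(P_n,P)+\mathbb EW_1(\mu_n,\mu)\lesssim n^{-1/D}\le1/J. \tag{6.5}
$$
The points $(X_i,\Gamma(\omega_i))$ also form a sample from $P$, and $\mu(\Gamma_J\ne\Gamma)\le(1+L)/J$. Therefore
$$
\mathbb E\min_{\mathcal G_J}\mathcal L_n\le\mathbb E\mathcal L_n(\Gamma_J)\lesssim1/J. \tag{6.6}
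$$
Now fix the sample, any $G\in\mathcal G_J$, and $h$ with $1/h\in\mathbb N$. Let $\lambda$ be as in Lemma 6.3.

*Step 1: reduction to one test function.* We smooth in $x$, in the spirit of Blanchet et al. (2024). Let $\psi_k$ be the tensor-product tent functions on the grid of mesh $h$ in $[0,1]^d$. They sum to one, and $w_k=\int\psi_k\,dP_X\gtrsim h^d$. Put $Q^k=w_k^{-1}\int\psi_k(x)Q_x\,dP_X$, and define $P^k$ likewise.

Choose a 1-Lipschitz $f_k:[0,1]^2\to[-1,1]$ attaining $W_1(Q^k,P^k)$ in the dual formula. The function $F(x,z)=\sum_k\psi_k(x)f_k(z)$ is $O(1/h)$-Lipschitz, and it is 1-Lipschitz in $z$. The triangle inequality gives
$$
\int W_1(Q_x,P_x)\,dP_X\le\int F\,d(Q-P)+\sum_k\int\psi_k\{W_1(Q_x,Q^k)+W_1(P_x,P^k)\}\,dP_X .
$$
By convexity of $W_1$ and Assumption 2, the last sum is at most a constant times
$$
\sup_{|v|\le2\sqrt dh}\int\{W_1(Q_x,Q_{x+v})+W_1(P_x,P_{x+v})\}\,dx,
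$$
where both $x$ and $x+v$ lie in the cube. Coupling through a common $\eta$ and using (6.3), we obtain
$$
\int W_1(Q_x,P_x)\,dP_X\le\int F\,d(Q-P)+O\{h+\lambda(1+Jh)\}. \tag{6.7}
$$

*Step 2: passage to the training inputs.* Let $a_h(\omega)$ be the Lebesgue average of $a$ over the cube $(1-h)\omega+h\Omega$. This function is $(\sqrt D/h)$-Lipschitz, and (6.3) gives
$$
\int|a-a_h|\,d\mu\lesssim\lambda(1+Jh).
$$
A fine cube containing both labels lies in $Z$. On any other fine cube, $|a-a_h|$ oscillates by $O(1/(Jh))$. Summing over fine cubes,
$$
\int|a-a_h|\,d\mu_n\le2\int|a-a_h|\,d\mu+O\{1/(Jh)\}+2\mu(Z)+\theta_n.
$$
The map $\omega\mapsto F(x,G_1(\omega),a_h(\omega))$ is $O(1/h)$-Lipschitz. Replacing $a$ by $a_h$ therefore yields
$$
\int F(x,G_1,a)\,d(\mu-\mu_n)\lesssim\lambda(1+Jh)+h^{-1}\{J^{-1}+W_1(\mu_n,\mu)\}.
$$
By (6.1) and duality,
$$
\int F(x,G_1,a)\,d\mu_n-\int F\,dP\lesssim h^{-1}\{\mathcal L_n(G)+W_1(P_n,P)\}.
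$$
The last two left-hand sides add up to $\int F\,d(Q-P)$. With (6.7), this proves the deterministic bound
$$
\int W_1(Q_x,P_x)\,dP_X\lesssim h+\lambda Jh+h^{-1}\{J^{-1}+\mathcal L_n(G)+W_1(\mu_n,\mu)+W_1(P_n,P)\}+\theta_n .
$$

*Step 3: choice of $h$.* Put $\alpha=J^{-1}+\exp(-c'n/J^D)$. The bound depends on $G$ only through $\mathcal L_n(G)$. By (6.5), (6.6) and Lemma 6.3, its expectation at a minimizer is
$$
O\{h+\alpha+\alpha Jh+1/(Jh)\}.
$$
The same is true whenever $\mathbb E\mathcal L_n(G)\lesssim1/J$. Taking $h=1/\lceil J\sqrt\alpha\rceil$ gives $O(\sqrt\alpha)$. Lemma 6.2 transfers the bound to $\operatorname{err}(G)$. ∎

### 6.3 Proof of Theorem 3.2

We choose $\varepsilon\in(0,1/8]$ small and then $J_0\ge1/\varepsilon$ large. Put $c_1=\varepsilon/A_D$. There are three ranges of $J$.

**Case 1: $J_0\le J\le c_1(n/\log n)^{1/D}$.** Here $J\rho_n\le\varepsilon$. Let
$$
h=\frac1{2\lceil\sqrt{J/\varepsilon}\rceil},\qquad z(t)=\operatorname{dist}(t,2h\mathbb Z)-\frac h2,\qquad p(x)=\frac12+Lz(x_1).
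$$
Take $P=P^p$ and work on $\mathcal E_n$. Let $G$ be any minimizer, and put $q(x)=Q_x(\Delta=1)$. Until $\varepsilon$ is fixed, implicit constants depend only on $d,s,K,L$.

*Step 1: a flat interface has small loss.* For a 1-Lipschitz $F$, the function $\Phi(x,y)=F(x,y,1)-F(x,y,0)$ is 2-Lipschitz. Since $|z|\le h/2$ and $z$ has mean zero on each period,
$$
\int F\,d(P^p-P^{1/2})=\int\!\!\int_{1/2}^{p(x)}\Phi\,dy\,dx=L\int z(x_1)\Phi(x,1/2)\,dx+O(h^2)=O(h^2).
$$
Hence $W_1(P^p,P^{1/2})=O(\varepsilon/J)$.

Consider $G^\circ=(\xi,[1/2+J(1/2-\xi)]_0^1)$. Under the coupling of $\omega\sim\mu$ and $\omega^*\sim\mu_n$,
$$
|G_2^\circ(\omega^*)-1\{\xi\le1/2\}|\le(1/2+\varepsilon-J|\xi-1/2|)_+ .
$$
The right side has expectation at most $(1/2+\varepsilon)^2/J$. The triangle inequality and (6.4) now give
$$
\mathcal L_n(G)\le\mathcal L_n(G^\circ)\le\frac{1+O(\varepsilon)}{4J},\qquad W_1(Q,P)\lesssim\frac1J. \tag{6.8}
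$$

*Step 2: the minimizer is nearly flat.* Define $w=\Psi(G_2)$, where
$$
\Psi(u)=(1/2-\varepsilon)^{-2}\int_0^u(\varphi(v)-\varepsilon)_+\,dv.
$$
Direct integration gives $|\Psi(u)-1\{u\ge1/2\}|\le2(\varphi(u)-\varepsilon)_+$. The coupling and (6.1) give $\int(\varphi(G_2)-\varepsilon)_+\,d\omega\le\mathcal L_n(G)$. Hence, by the chain rule and (6.8),
$$
\int|w-a|\lesssim\frac1J,\qquad \int|\nabla w|\le\frac{J\mathcal L_n(G)}{(1/2-\varepsilon)^2}\le1+O(\varepsilon). \tag{6.9}
$$

Note that $|q(x)-p(x)|\le W_1(Q_x,P_x)$. For $J_0$ and $n$ large, Theorem 3.1 and Markov's inequality show that, with probability at least $3/4$, every minimizer has $\int|q-1/2|\le\varepsilon$. Restrict to this event as well. Applying Lemma 6.1(c) for each $x$,
$$
\int|\nabla_\eta w|\ge\int4q(1-q)\,dx-4\int|w-a|\ge1-O(\varepsilon).
$$
Minkowski's inequality gives
$$
\Big(\int|\partial_{x_1}w|\Big)^2+\Big(\int|\nabla_\eta w|\Big)^2\le\Big(\int|\nabla w|\Big)^2.
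$$
Thus $\int|\partial_{x_1}w|=O(\sqrt\varepsilon)$. Fix $\varepsilon$ so that this is at most $L/8$. With $e_1$ the first coordinate vector, (6.9) implies
$$
\int_{x_1\le1-h}|q(x+he_1)-q(x)|\,dx\le Lh/8+O(1/J).
$$
Since $z(t+h)=-z(t)$, the same integral for $p$ equals $Lh(1-h)/2\ge Lh/4$. For $J_0$ large it follows that
$$
\int|q-p|\ge Lh/16-O(1/J)\gtrsim J^{-1/2}. \tag{6.10}
$$

*Step 3: the generated times cannot offset this error.* Let $r=J^{-1/3}$ and $t_1=(1/2+\tau)/2$. Enlarge $J_0$ so that $Lh\le r$ and $1/2+r<t_1$. The set
$$
E=\{\Delta=1,\ Y>1/2+r\}\cup\{\Delta=0,\ Y<1/2-r\}
$$
is at distance at least $r/2$ from the support of $P$. By (6.8), $Q(E)\lesssim J^{-2/3}$.

Put $k(x)=\sup_{0\le t\le1}|\hat H(t\mid x)-t|$. Monotonicity of $\hat H$ gives $\int_0^1(\hat H(t\mid x)-t)^2dt\ge k(x)^3/3$. The function $F(x,y)=\int_0^y(\hat H(t\mid x)-t)\,dt$ is $(1+K)$-Lipschitz, because $G_1$ is $K$-Lipschitz. Consequently,
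$$
\frac13\int k^3\le\iint(\hat H(t\mid x)-t)^2\,dt\,dx=\int F\,d(P-Q)\lesssim\frac1J,
$$
and so $\int k^2\lesssim J^{-2/3}$.

Suppose $k(x)\le(1-\tau)/2$, so that $\hat R\ge(1-\tau)/2$ on $[0,\tau]$. By (2.2),
$$
1\le\hat S(u-)/\hat R(u)\le1+\hat H_0(u-)/\hat R(u).
$$
Then (2.1) gives, for $t\le\tau$,
$$
0\le1-\hat S(t)-\hat H_1(t)\lesssim\int\hat H_0(u-)\,d\hat H_1(u).
$$
The last integral is the probability that, of two independent draws from $Q_x$, the first is censored, the second is an event, and the first occurs earlier. Unless one draw lies in $E$, both must then lie within $r$ of $1/2$. The probability is therefore at most $2Q_x(E)+(2r+2k(x))^2$.

For $t\ge t_1$ we also have $|\hat H_1(t)-q(x)|\le Q_x(E)$. Hence
$$
|1-\hat S(t\mid x)-q(x)|\lesssim Q_x(E)+r^2+k(x)^2,\qquad t_1\le t\le\tau.
$$
This bound is trivial if $k(x)>(1-\tau)/2$, so it holds for all $x$. Since $S=1-p$ on $[t_1,\tau]$, (6.10) gives, for $J_0$ large,
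$$
\operatorname{err}(G)\ge(\tau-t_1)\int|q-p|-O(J^{-2/3})\gtrsim J^{-1/2}.
$$
For large $n$, the two events used have joint probability at least $1/2$.

**Case 2: $1\le J<J_0$.** Take $P^p$ with $p\equiv p_0=(4\sqrt DJ_0)^{-D}/16$. On $\mathcal E_n$, the generator $(\xi,0)$ has loss at most $p_0+O(\rho_n)$. For large $n$, every minimizer therefore satisfies
$$
\int G_2\,d\omega\le J_0\rho_n+\mathcal L_n(G)+W_1(P_n,P)+p_0\le3p_0.
$$
If $G_2\ge1/2$ somewhere, then $G_2\ge1/4$ on a subcube of side $1/(4\sqrt DJ_0)$, which forces $\int G_2\ge4p_0$. Thus $a\equiv0$, $\hat S\equiv1$, and $\operatorname{err}(G)\ge p_0(\tau-p_0)$.

Cases 1 and 2 prove (a). They also prove (b) in their range, where $\exp(-n/J^D)\le1/n\le J^{-1/2}$.

**Case 3: $J>c_1(n/\log n)^{1/D}$.** Set $b_0=c_1^D/(8D)$ and suppose $b\le b_0$. Let $X$ have density $b$ on $\{x_1\le1/2\}$ and $2-b$ elsewhere. Let $T=2$, and let $C$ be uniform and independent of $X$. Then all $\Delta_i=0$, and $S=1$ on $[0,\tau]$.

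Take any minimizer and replace its second coordinate by
$$
G_2(\omega)=\min\{1,\ J\min_i|\omega-\omega_i|\}.
$$
This vanishes at every training input, so the loss does not increase and $G$ is still a minimizer. Its label is 1 at all points at distance at least $1/(2J)$ from the training inputs.

The generator $(\xi,0)$ has expected loss $O(n^{-1/D})$. By Lemma 6.1(a), the law of $(x,G_1(\omega))$ under $\mu$ therefore converges in $W_1$, in probability, to the law of $(X,Y)$. With probability tending to one, some $\omega$ thus has $x_1<1/4$ and $G_1(\omega)<1/8$.

Fix a finite partition of $\Omega$ into cubes of diameter at most $1/(8K)$. The cube containing this $\omega$ lies in $\{x_1\le3/8\}$, and $G_1\le1/4$ on it. For each partition cube $A\subset\{x_1\le3/8\}$, let $V_A$ be the volume of $A\cap\{a=1\}$.

For large $n$, a ball of radius $1/(2J)$ centred in $A$ has $\mu$-mass at most $bJ^{-D}$. Hence
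$$
\mathbb EV_A\ge|A|\exp(-2bn/J^D)\ge|A|\,n^{-1/(4D)}.
$$
Changing one $\omega_i$ changes $V_A$ by at most $J^{-D}$. The Efron–Stein inequality gives $\operatorname{Var}V_A\le nJ^{-2D}\lesssim(\log n)^2/n$. With probability tending to one, $V_A\ge\mathbb EV_A/2$ for all these cubes. All the limits are uniform in $J$.

By (2.2), $1-\hat S\ge\hat H_1$. Integrating over $x$ and $t\in[1/4,\tau]$, and using the cube on which $G_1\le1/4$, gives
$$
\operatorname{err}(G)\gtrsim\exp(-2bn/J^D)\ge\max\{n^{-1/(4D)},\exp(-n/J^D)\}.
$$
In this range $n^{-1/(4D)}\ge J^{-1/2}$ for large $n$, which completes (b). ∎

### 6.4 Proofs of Theorems 3.3 and 4.1

*Proof of Theorem 3.3.* Take $\varepsilon\le1/(8A_D)$ and work on $\mathcal E_n$. Implicit constants do not depend on $\varepsilon$.

We first build a competitor that gathers the events into narrow strips. Put $h=1/\lceil\sqrt J\rceil$ and $\ell=\sqrt{p_0h}$, so that $\ell/h\le\sqrt{2\varepsilon}\le1/2$. Define
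$$
p'(x)=\big(\ell-\operatorname{dist}(x_1,h/2+h\mathbb Z)\big)_+ .
$$
Fix $x_2,\dots,x_d$ and one period in $x_1$. The regions under $p'$ and under $p_0$ both have area $p_0h$ and lie in the same square of side $h$. Integrating the 2-Lipschitz function $\Phi$ of Section 6.3 over these regions gives
$$
W_1(P^{p'},P^{p_0})\lesssim p_0h\le\varepsilon/J.
$$

Let $G'=(\xi,[J(p'(x)-\xi)/2]_0^1)\in\mathcal G_J$. Under the coupling of $\mu$ and $\mu_n$, we have $G_2'(\omega^*)=1\{\xi\le p'(x)\}$ unless
$$
-2\rho_n\le p'(x)-\xi\le2/J+2\rho_n.
$$
The set $\{p'>0\}$ has measure $2\ell/h$, so this exception has probability at most $4\rho_n+4\ell/(hJ)$. Thus $\mathcal L_n(G')\lesssim\sqrt\varepsilon/J$. By (6.4), every minimizer satisfies
$$
\mu(Z)+W_1(Q,P)\lesssim\sqrt\varepsilon/J .
$$
For small $\varepsilon$ this proves the first assertion.

If $G_2(x,\cdot)$ takes the value $1/2$, the section of $Z$ at $x$ has length at least $1/(8J)$. Such $x$ have measure $O(\sqrt\varepsilon)$. The $x$ for which $G_2(x,\cdot)>1/2$ everywhere have measure at most $Q(\Delta=1)\le p_0+1/J\le2\varepsilon$. For all remaining $x$, continuity gives $G_2(x,\cdot)<1/2$, and hence $\hat S(\cdot\mid x)\equiv1$. Choose $\varepsilon$ small in terms of $\gamma$. ∎

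*Proof of Theorem 4.1.* By the Chernoff and Dvoretzky–Kiefer–Wolfowitz inequalities, there is a constant $c_3$ such that, with probability $1-O(1/n)$, the following hold in every cell:

- $N_A\ge nP_X(A)/2\gtrsim h^{-2}\log n$;
- the empirical distribution functions of the $\eta_i$ and of the $U_i$ in the cell are within $c_3h$ of the uniform one.

Fix $x\in A$. For either sample, the quantile coupling joins $(x,\eta)$ to a uniformly chosen input of the cell with displacement at most $\rho=(c_3+\sqrt d)h$. Choose $c_2$ so that $J\rho\le1/8$.

The cell average of $\varphi(G_2(\omega_i))$ is at most $W_1(G_A,P_A)$. Lemma 6.4 therefore gives $W_1(P_A,P_x)\lesssim h$ and
$$
W_1(Q_x,P_x)\le6W_1(G_A,P_A)+O(h).
$$
It also gives $\mathcal L_n^{\rm cell}(\Gamma_J)\lesssim h$. Since $P_X(A)\le2N_A/n$, every minimizer satisfies
$$
\int W_1(Q_x,P_x)\,dP_X\le12\,\mathcal L_n^{\rm cell}(\Gamma_J)+O(h)\lesssim h.
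$$
Lemma 6.2 completes the proof. ∎
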